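# The Regret–Collision Frontier of the Cooperative Multi-Player Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the players of a Multi-Player Multi-Armed bandit must collide when collisions are unannounced and return a noisy reward of unknown mean. Pacchiano, Bartlett and Jordan obtain regret of order $\log T/\Delta$ in this model by signaling through collisions. Without collisions, Liu and Sellke show that the best power of the gap is $\Delta^{-2}$. We determine every power-law trade-off between regret and collisions, for any number of players and arms. The number of collisions used by the signaling protocol is necessary. Without shared randomness, any polynomial saving in terms of the collision gap forces regret $\Delta^{-2}$. With shared randomness, logarithmically many collisions in expectation allow regret $\Delta^{-5/3}$ and no better. If every collision carries a fixed price, the optimal total cost is $\Delta^{-4/3}$. The lower bounds combine a parity obstruction with a change of measure. The matching algorithm eliminates arms without any communication.

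## 1 Introduction

There are $M$ players and $K$ arms, with $2\le M<K$. The arms have unknown means $\mu_{\sigma_1}\ge\dots\ge\mu_{\sigma_K}$. In each of $T$ rounds, every player pulls an arm and sees only her own reward. A player alone on an arm receives a sample from that arm. A player who shares her arm receives a sample from a collision distribution with unknown mean $\mu_{\mathrm{collision}}$. This is the model of Pacchiano, Bartlett and Jordan (2023), henceforth PBJ.

**Assumption 1.** All rewards lie in $[0,1]$, they are independent given the actions, and $\mu_{\mathrm{collision}}\le\mu_{\sigma_K}$.

Let $m_t^p$ be the mean of the distribution that player $p$ samples in round $t$. We track the regret and the number of collision rounds,
$$
\mathcal R_T=\sum_{t=1}^T\Big(\sum_{i=1}^M\mu_{\sigma_i}-\sum_{p=1}^M m_t^p\Big),\qquad
\mathcal C_T=\#\{t\le T:\text{ two players share an arm in round }t\}.
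$$
The suboptimality gap and the collision gap are
$$
\Delta=\mu_{\sigma_M}-\mu_{\sigma_{M+1}},\qquad \Gamma=\mu_{\sigma_1}-\mu_{\mathrm{collision}}\ \ge\Delta .
$$
PBJ write $\Delta_{\mathrm{collision}}$ for $\Gamma$. We consider instances with $\Delta>0$.

For fixed $K$ and $M$, the PBJ algorithm has regret of order $\log T/\Delta$. Its first message already uses order $\log T/\Gamma^2$ collisions, which can be far more than the regret. We ask how much of this can be saved, and at what price.

Call a triple $(a,b,c)$ *attainable* if there is a strategy for each horizon such that, on every instance,
$$
\mathcal R_T\le \mathrm{polylog}(T)\,\Delta^{-a},\qquad \mathcal C_T\le \mathrm{polylog}(T)\,\Delta^{-b}\,\Gamma^{-c}. \tag{1}
$$
The polylogarithmic factors may depend on $K$ and $M$, but not on the instance. We require (1) either *in expectation* or *with high probability*, meaning probability at least $1-1/T$. Even a centralized learner needs $a\ge1$.

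**Theorem 1.** *Let $a\in[1,2]$ and $b,c\ge0$, and consider the conditions*
$$
\text{(D)}\quad (2-a)(2-c)\le b,\qquad\qquad \text{(S)}\quad (2-a)(3-b-c)\le 1 .
$$

1. *Without shared randomness, $(a,b,c)$ is attainable in expectation if and only if (D) holds.*
2. *With shared randomness, it is attainable in expectation if and only if (D) or (S) holds.*
3. *With or without shared randomness, it is attainable with high probability if and only if (D) holds.*

*Every attainable triple is attained with factors $O(\log T)$ in (1).*

The table gives the best regret exponent $a$ for several budgets on $\mathbb E\,\mathcal C_T$.

| Collision budget | No shared randomness | Shared randomness |
|---|---|---|
| $1$ | $2$ | $5/3$ |
| $\Gamma^{-c}$, with $0\le c<2$ | $2$ | $2-\frac1{3-c}$ |
| $\Gamma^{-2}$ | $1$ | $1$ |
| $\Delta^{-1}$ | $3/2$ | $3/2$ |
| $\Delta^{-a}$, the same as the regret | $4/3$ | $4/3$ |

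PBJ use no shared randomness. In that setting the exponent jumps from $1$ to $2$ as soon as the budget falls polynomially below $\Gamma^{-2}$. The last row says that the optimal rate for $\mathcal R_T+\mathcal C_T$ is $\Delta^{-4/3}$.

Under a high-probability guarantee like that of PBJ, the logarithm in the collision count is necessary too.

**Theorem 2.** *Fix $\kappa>0$. Suppose that a strategy, possibly with shared randomness, has $\mathcal R_T\le(\log T)^\kappa/\Delta$ with probability at least $1-1/T$ on every instance. If $T\ge T_0(\kappa,M)$, then for every $\Gamma\in[(\log T)^{\kappa+1}/\sqrt T,\ 1/4]$ there is an instance with collision gap $\Gamma$ on which*
$$
\mathbb P\Big(\mathcal C_T\ge \frac{\log T}{10M\Gamma^2}\Big)>\frac1T .
$$
*On this instance every collision round has regret at least $\Gamma/2$.*

Both lower bounds use Bernoulli rewards, and they hold even if the collision distribution and $\Gamma$ are known.

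## 2 Previous Work

The centralized problem goes back to Anantharam, Varaiya and Walrand (1987). Boursier and Perchet (2024) survey the decentralized one. Two lines of work are relevant here.

In the first, collisions carry messages. When they are announced, this recovers centralized performance (Boursier and Perchet, 2019; Wang et al., 2020). For unannounced collisions with zero reward, Lugosi and Mehrabian (2018) proved logarithmic regret, and Huang, Combes and Trinh (2022) obtained order $\log T/\Delta$ with no prior knowledge of the means. Shi and Shen (2021) allow noisy collision rewards, given a known separation from the arms, and PBJ remove that knowledge. Zhang, Combes and Yang (2026) study symmetry breaking over a noisy bandit channel, a task that does not arise for players who have indices.

PBJ also observe that the regret spent on collisions can be made independent of the instance when the collision reward is zero. For a general collision reward, their protocol spends order $\log T/\Gamma$ on its first message. Theorem 2 shows that this difference cannot be removed.

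In the second line, collisions are avoided. Bubeck and Budzinski (2020) identified a topological obstruction to coordination and circumvented it with random decision boundaries. Bubeck, Budzinski and Sellke (2021) extended their collision-free $\widetilde O(\sqrt T)$ strategy to all $K$ and $M$.

The closest work to ours is that of Liu and Sellke (2022). They characterize the gap-dependent regret when collisions have *no effect on the feedback*, and find that $\Delta^{-2}$ is the best power law. We take from them the idea of discretizing a loop of instances and weighing each part of it by its gap. Their argument uses the independence of the players' observations, which fails once collisions are informative. Their result and that of PBJ correspond to the two ends, $a=2$ and $a=1$, of Theorem 1. We know of no earlier trade-off between them.

We borrow three further tools: the sign invariant of the fifteen puzzle (Johnson and Story, 1879), systematic sampling (Madow, 1949), and signaling on a nearly best arm (Huang et al., 2022; PBJ).

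## 3 Assumptions and Notation

**Strategies.** Each player knows $K$, $M$, $T$, the arm labels and her own index. She acts on her own history and her private random bits. With shared randomness she also sees a common seed $\omega$, drawn independently of the instance. By Assumption 1, the regret of a single round lies in $[0,M]$.

**The Silent Game.** For an instance $\theta$, let $\mathbb P_\theta$ be the law of the play. Let $\mathbb Q_\theta$ be the law obtained from the same strategy when every player observes an independent sample of her arm, even in a collision. A superscript $\omega$ denotes conditioning on the seed. Under $\mathbb Q_\theta^\omega$ the players' histories are independent. Regret and collisions are the same functions of the actions in both games.

**Margins.** We write $d_k=\mu_k-\mu_{\sigma_M}$. At most $M-1$ arms have $d_k>0$.

Constants in $O(\cdot)$ are absolute unless a subscript says otherwise, and $T\ge2$. The proofs of the lemmas are in Appendix A.

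## 4 Lower Bound Overview and Analysis

We first describe the argument informally. Consider a loop of instances whose means lie in a window of width about $\varepsilon$. After $1/h^2$ rounds, the players know their position on the loop to accuracy $h$. Somewhere on the loop they must fail to coordinate. There they either lose $\varepsilon$ per round, for a total of $\varepsilon/h^2$, or collide about $\varepsilon^{-2}$ times in order to hear each other.

The first option is easiest to afford where the gap is $h$, and a regret bound $\Delta^{-a}$ permits it only if $\varepsilon\le h^{2-a}$. Condition (D) says that at this threshold the second option is affordable at gap $h$. A seed can instead spread the failure over $\varepsilon/h$ instances of gap about $\varepsilon$, and this gives (S).

A proof has to deal with two difficulties.

1. The obstruction needs independent players, and collisions correlate them.
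2. With a seed, the failure may hit each fixed instance with very small probability. The real and silent games must therefore be compared before averaging over the seed.

### 4.1 The Loop of Instances

Fix $\varepsilon\in(0,1/8]$ and an integer $n\ge1$, and put $h=\varepsilon/n$. Identify the arms $1,2,3$ with $\mathbb Z_3$. For $i\in\mathbb Z_3$ and $\ell\in\{\pm1,\dots,\pm n\}$, let $\theta_{i,\ell}$ be the Bernoulli instance with the following means.

| Arms | Mean |
|---|---|
| $i$, and $4,\dots,M+1$ | $\frac12+\varepsilon$ |
| $i+1$ | $\frac12+h\max(\ell,0)$ |
| $i-1$ | $\frac12+h\max(-\ell,0)$ |
| $M+2,\dots,K$, and collisions | $\frac12-\varepsilon$ |

This instance has $\Delta=|\ell|h$ and $\Gamma=2\varepsilon$. The three arcs close into a loop because $\theta_{i,n}=\theta_{i+1,-n}$. Sums and maxima over $\theta$ run over the $6n$ pairs $(i,\ell)$.

Call a round *costly* if its regret is at least $\varepsilon$.

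**Lemma 3 (Obstruction).** *On these instances every collision round is costly. For every seed $\omega$ and every round $s\le\min\{T,1/(10Mh^2)\}$, there is a $\theta$ with*
$$
\mathbb Q_\theta^\omega(\text{round }s\text{ is costly})\ge\frac1{4(M+1)} .
$$

### 4.2 Communication Analysis

The real and silent games stay close for about $\varepsilon^{-2}$ collisions, however many other rounds are played.

**Lemma 4 (Change of Measure).** *Let $N\ge1$, and let $\tau$ be the $N$-th collision round, with $\tau=\infty$ if there is none. If an event $E$ is determined by the actions in rounds $1,\dots,\min(\tau,T)$, then for every $\theta$ and $\omega$,*
$$
\mathbb Q_\theta^\omega(E)^2\le e^{20M\varepsilon^2(N-1)}\ \mathbb P_\theta^\omega(E).
$$
*The same inequality holds without conditioning on $\omega$.*

The two lemmas give the inequality behind Theorem 1.

**Proposition 5.** *Suppose that $h=(10MT)^{-1/2}$, and let $N=\lceil 1/(40M\varepsilon^2)\rceil$. Every strategy satisfies*
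$$
\sum_\theta\mathbb P_\theta(\mathcal C_T\ge N)+\frac1{\varepsilon T}\sum_\theta\mathbb E_\theta\mathcal R_T\ \ge\ \frac1{32(M+1)^2}. \tag{2}
$$
*Without shared randomness, the first sum may be replaced by a maximum.*

**Proof.** Fix $\omega$ and $s\le T$, and take $\theta$ from Lemma 3. Apply Lemma 4 to $E=\{\tau\le s\}\cup\{\text{round }s\text{ is costly}\}$. The exponential factor is at most $e^{1/2}<2$, so
$$
\mathbb P_\theta^\omega(\mathcal C_T\ge N)+\mathbb P_\theta^\omega(\text{round }s\text{ is costly})\ge\frac1{32(M+1)^2}.
$$
Bound both terms by their sums over $\theta$, and average over $s$ and $\omega$. There are at most $\mathcal R_T/\varepsilon$ costly rounds, which gives (2). If there is no seed, bound the first term by its maximum over $\theta$ instead. ∎

### 4.3 Bounding the Regret and the Collisions

**Proof of necessity in Theorem 1.** Suppose that $(a,b,c)$ is attainable and (D) fails. In part 2, suppose that (S) fails as well. Then $a<2$, and we can choose $\gamma\in(0,2-a)$ so close to $2-a$ that
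$$
\gamma(2-c)>b,\qquad\text{and in part 2 also}\qquad \gamma(3-b-c)>1 .
$$
Put $h=(10MT)^{-1/2}$, $n=\lceil h^{\gamma-1}\rceil$ and $\varepsilon=nh\in[h^\gamma,2h^\gamma]$. For large $T$ we have $\varepsilon\le1/8$. We show that the left side of (2) tends to zero. Below, $\lesssim$ hides factors polylogarithmic in $T$.

In all three parts, $\mathbb E_{\theta_{i,\ell}}\mathcal R_T\lesssim(|\ell|h)^{-a}$, since an event of probability $1/T$ contributes at most $M$. As $a\ge1$, the second term of (2) is
$$
\lesssim\frac{h^2}{\varepsilon}\sum_{\ell=1}^n(\ell h)^{-a}\lesssim h^{2-a-\gamma}\to0 .
$$
The collision bound in (1) at $\theta_{i,\ell}$, divided by $N$, is
$$
\lesssim\varepsilon^{2-c}(|\ell|h)^{-b}\lesssim h^{\gamma(2-c)-b}\,|\ell|^{-b}. \tag{3}
$$
This tends to zero uniformly in $\ell$.

In part 1, Markov's inequality now shows that $\max_\theta\mathbb P_\theta(\mathcal C_T\ge N)\to0$.

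In part 3, the collision bound is eventually below $N$. The first sum in (2) is then at most $6n/T$, which tends to zero because $n=O(\sqrt{MT})$.

In part 2, we have $\sum_{\ell\le n}\ell^{-b}\le(1+\log n)\max(1,n^{1-b})$. By Markov's inequality and (3), the first sum in (2) is
$$
\lesssim h^{\gamma(2-c)-b}+h^{\gamma(3-b-c)-1}\to0 .
$$
Each case contradicts Proposition 5. ∎

**Proof of Theorem 2.** Put $B=(\log T)^\kappa$, $\varepsilon=\Gamma/2$, $n=\lceil B\log T\rceil$, $h=\varepsilon/n$, and
$$
t=\Big\lfloor\frac1{10Mh^2}\Big\rfloor,\qquad N=\Big\lceil\frac{\log T}{40M\varepsilon^2}\Big\rceil=\Big\lceil\frac{\log T}{10M\Gamma^2}\Big\rceil .
$$
For large $T$, the range of $\Gamma$ gives $1/(20Mh^2)\le t\le T$. Suppose that $\mathbb P_\theta(\mathcal C_T\ge N)\le1/T$ for every $\theta$.

Let $V$ count the costly rounds among the first $t$. For $\theta=\theta_{i,\ell}$, the event
$$
E=\{\tau\le t\}\cup\{\varepsilon V>B/(|\ell|h)\}
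$$
has $\mathbb P_\theta(E)\le2/T$. Lemma 4 applies with an exponential factor of at most $\sqrt T$, so $\mathbb Q_\theta(E)\le2T^{-1/4}$. Averaging Lemma 3 over rounds and seeds gives
$$
\frac1{4(M+1)}\le\sum_\theta\frac{\mathbb E_{\mathbb Q_\theta}V}{t}
\le\frac{6B(1+\log n)}{\varepsilon ht}+\frac{12n}{T^{1/4}}
\le\frac{120MB(1+\log n)}{n}+\frac{12n}{T^{1/4}} .
$$
The right side tends to zero uniformly in $\Gamma$, a contradiction. The last claim of the theorem is part of Lemma 3. ∎

The assumptions stated by PBJ bound the supports of the arms, but constrain only the mean of the collision reward. Some control on its tails is indispensable, even if collisions are not counted separately.

**Corollary 6.** *If the collision reward may be any real random variable with mean in $[0,\mu_{\sigma_K}]$, then no strategy has $\mathbb E\mathcal R_T\le\mathrm{polylog}(T)\Delta^{-a}$ on all instances with $a<4/3$.*

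**Proof.** We may assume $a\ge1$. Modify a loop instance as follows. With probability $1/(MT^2)$, replace the collision reward by the negative constant that makes its mean zero. The two games can be coupled to agree with probability at least $1-1/T$. When they agree, each colliding player has additional regret $\frac12-\varepsilon\ge\frac38$ in the modified game, whose regret we call $\mathcal R_T'$. Hence
$$
\mathbb E\big[\mathcal R_T+\tfrac34\mathcal C_T\big]\le\mathbb E\mathcal R_T'+M+1 .
$$
The strategy would therefore attain $(a,a,0)$ on all loop instances, which are the only instances used in the necessity proof. For $1\le a<4/3$, both (D) and (S) fail at this triple. ∎

## 5 Algorithm Overview and Analysis

The PBJ algorithm sends a message whenever it splits the set of arms. To match the lower bound, we must send far less. We treat rejection and acceptance differently.

Poor arms are rejected privately and gradually. Each player lowers their weights from one to zero, and the schedule tolerates small disagreements between the players' weights. Good arms are accepted into a common set $A$, and accepted arms are played in every round. Only acceptance needs agreement, and we postpone it for as long as the regret bound allows.

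### 5.1 The Schedule

Suppose that $m$ players hold roles $1,\dots,m$ and share an ordered list of arms. The player in role $r$ has her own weights $w^r_k\in[0,1]$, with total $W^r$. She lays out consecutive intervals of lengths $w_k^r$ in the order of the list, starting from $0$, each open on the left and closed on the right. She picks the arm whose interval contains
$$
x_r=\tfrac12+(r-1)W^r/m . \tag{4}
$$

**Lemma 7 (Robust Systematic Sampling).** *Let $w^*,w^1,\dots,w^m$ be weight vectors that all equal $1$ on a common set of $m$ arms. If $\|w^r-w^*\|_1\le1/(16m)$ for every $r$, then the $m$ players pick distinct arms.*

Time is divided into *cycles* of $KM$ rounds, indexed by $(u,v)\in[K]\times[M]$. In round $(u,v)$, list the arms cyclically from $u$ and the players cyclically from $v$. Let $m=M-|A|$.

- If $u\in A$, the first $|A|$ players take the arms of $A$ in the listed order. The others receive roles $1,\dots,m$ in order.
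- If $u\notin A$, the first $m$ players receive roles $1,\dots,m$ in order. The others take the arms of $A$ in the listed order.

The players with roles apply (4) to the listed arms outside $A$.

In particular, player $v$ pulls arm $u$ in round $(u,v)$ whenever her weight for $u$ is $1$. We call this pull her *probe* of $u$.

### 5.2 Player 1 Signaling Protocol

The algorithm has a parameter $\gamma\in[0,1]$. Let $\Lambda$ be the power of $4$ in $[32KM,128KM)$, and set
$$
L=\lceil\log 2T\rceil,\qquad\beta_j=4^{-j},\qquad\eta_j=\beta_j/\Lambda,\qquad\rho_j=\beta_j^\gamma\ge\beta_j .
$$
A *block of accuracy $\eta$* consists of $L/\eta^2$ cycles. Initially all weights equal $1$ and $A=\emptyset$. Each player keeps her own copy of $A$, and acts arbitrarily if an instruction is undefined. Phase $j=0,1,2,\dots$ has three steps. The weights and $A$ change only in the last one.

**Step 1: Estimate.** Play a block of accuracy $\eta_j$. Let $U^p=\{k:w_k^p=1\}$. For $k\in U^p$, let $\widehat\mu_k^p$ be the average of player $p$'s probes of $k$ in this block. Let $\widehat d_k^p$ be $\widehat\mu_k^p$ minus the $M$-th largest of her estimates. For $k\notin U^p$, put $\widehat d_k^p=-\infty$.

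**Step 2: Signal.** Play $K$ windows, one for each arm. A window consists of blocks of accuracies $\eta=1,\frac14,\frac1{16},\dots,\eta_j$.

Let $k^*$ maximize $\widehat\mu^1_k$. To *signal* in a window, player 1 pulls $k^*$ in the rounds $(k^*,v)$ with $v\ge2$. After a block of accuracy $\eta$, she checks whether her average reward in its rounds $(k^*,2)$ is below $\widehat\mu^1_{k^*}-6\eta$. If so, she returns to the schedule for the rest of the window. In all other rounds, everyone follows the schedule.

A player $p\ge2$ *hears* a signal in a window if, in one of its blocks, of accuracy $\eta$, her probes of some $u\in U^p$ average less than $\widehat\mu_u^p-2\eta$.

For each $k\notin A$, the window of $k$ is used according to one of two rules.

- **Rule D (deterministic).** Player 1 signals if $\widehat d_k^1\ge\rho_j$ and more than $M$ arms $u$ have $\widehat d_u^1\ge-3\beta_j$. A player accepts $k$ if she sends or hears this signal.
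- **Rule S (shared seed).** Let $z_j$ be a shared threshold, uniform on $[\rho_j,2\rho_j]$. Player 1 signals if $|\widehat d_k^1-z_j|\le4\eta_j$. Player $p$ accepts $k$ if she sends or hears this signal, or if $\widehat d_k^p\ge z_j$.

**Step 3: Update.** Each player adds the arms she accepted to $A$, and sets
$$
w_k^p=\phi(\widehat d_k^p/\beta_j),\qquad\text{where }\ \phi(x)=\min\{1,\max\{0,x+2\}\}.
$$

### 5.3 The Listening Players

**The Good Event $\mathcal E$.** In each completed block, consider the average of player $v$'s rewards in the rounds $(u,v)$, for every $u$ and $v$. Consider also the average of player 1's rewards in the rounds $(u,2)$, for every $u$. Let $\mathcal E$ be the event that each of these is within the block's accuracy of the corresponding average of the means $m_t^p$.

These sets of rounds are fixed in advance, and there are at most $2T$ such averages. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le4Te^{-2L}\le1/T$.

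**Lemma 8 (Agreement).** *On $\mathcal E$, the following hold in every phase $j$, under either rule.*

1. *All players hold the same set $A$, and the schedule assigns them distinct arms.*
2. *Each $U^p$ contains all arms with $d_k\ge-3\beta_j$, and $|\widehat d_k^p-d_k|\le2\eta_j$ for $k\in U^p$.*
3. *Every arm signaled or accepted in this phase has $d_k\ge\rho_j/2$.*
4. *If player 1 signals in a window, every other player hears it. Otherwise nobody hears a signal. A signal causes $O(ML/\Gamma^2)$ collision rounds.*

### 5.4 Bounding the Regret

**Theorem 9.** *On $\mathcal E$, under either rule,*
$$
\mathcal R_T=O\Big(\frac{K^4M^4\log T}{\Delta^{2-\gamma}}\Big),\qquad \mathcal C_T=O\Big(\frac{M^2\log T}{\Gamma^2}\Big).
$$
*Under Rule D, on $\mathcal E$, we have $\mathcal C_T=0$ unless $\Gamma\ge\Delta^\gamma/8$. Under Rule S with $0<\gamma<1$,*
$$
\mathbb E\,\mathcal C_T\le1+O_\gamma\big(M\,\Gamma^{1/\gamma-3}\log T\big).
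$$

**Proof.** We use Lemma 8 throughout.

*Signals.* A signaled arm has $d_k>0$ and is then accepted, so there are at most $M-1$ signals. This gives the bound on $\mathcal C_T$. Each collision round adds at most $2\Gamma$ to the regret of the scheduled actions. The total added is $O(M^2L/\Gamma)$, which is within the claimed regret bound.

*Scheduled actions.* Phase $j$ lasts $O(K^2ML/\eta_j^2)=O(K^4M^3L/\beta_j^2)$ rounds. Thus phase $0$ costs $O(K^4M^4L)$.

An arm scheduled in phase $j+1$ is either accepted or has positive weight for the player who pulls it. In both cases $d_k>-2\beta_j-2\eta_j\ge-\frac52\beta_j$. If $\Delta\ge\frac52\beta_j$, the scheduled arms are therefore exactly the top $M$.

Suppose instead that $\Delta<\frac52\beta_j$. In phase $j$, the top $M+1$ arms all have $\widehat d^1_u\ge-3\beta_j$, so the second condition of Rule D holds. Under either rule, every arm left outside $A$ then has $d_k\le2\rho_j+2\eta_j\le3\rho_j$. The schedule includes all of $A$, so in phase $j+1$ it loses at most $M(3\rho_j+\frac52\beta_j)\le6M\rho_j$ per round. Summing over phases gives
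$$
O(K^4M^4L)\sum_{j:\ \beta_j>2\Delta/5}\beta_j^{\gamma-2}=O\big(K^4M^4L\,\Delta^{\gamma-2}\big).
$$

*Rule D.* A signal in phase $j$ implies $\Gamma\ge\rho_j/2$ and $\Delta\le3\beta_j+2\eta_j\le4\beta_j$. Hence $\Gamma\ge\Delta^\gamma/8$.

*Rule S.* On $\mathcal E$, a signal for arm $k$ in phase $j$ implies $\rho_j\le2\Gamma$ and $|d_k-z_j|\le6\eta_j$. The last event depends only on the seed, and it has probability at most $12\eta_j/\rho_j$. The expected number of signals sent on $\mathcal E$ is therefore at most
$$
\frac{12K}{\Lambda}\sum_{j:\ \beta_j\le(2\Gamma)^{1/\gamma}}\beta_j^{1-\gamma}=O_\gamma\big(\Gamma^{1/\gamma-1}\big).
$$
Each causes $O(ML/\Gamma^2)$ collision rounds, and $\mathcal E^c$ contributes at most $1$ to $\mathbb E\,\mathcal C_T$. ∎

**Proof of sufficiency in Theorem 1.** Take $\gamma=2-a$, so that the regret bound in Theorem 9 is the required one. The event $\mathcal E^c$ adds at most $M$ to the expected regret and at most $1$ to the expected number of collisions.

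If (D) holds, use Rule D. For $c\ge2$ we have $\Gamma^{-2}\le\Gamma^{-c}$. For $c<2$, collisions occur on $\mathcal E$ only when $\Gamma\ge\Delta^\gamma/8$, and then
$$
\Gamma^{-2}\le64\,\Delta^{-\gamma(2-c)}\Gamma^{-c}\le64\,\Delta^{-b}\Gamma^{-c}.
$$

If (S) holds and (D) fails, then $0<\gamma<1$. Indeed, (D) always holds at $\gamma=0$, and the two conditions coincide at $\gamma=1$. Use Rule S. Condition (S) gives $\Gamma^{1/\gamma-3}\le\Gamma^{-b-c}\le\Delta^{-b}\Gamma^{-c}$. ∎

With $\gamma=1$, Theorem 9 also shows that the collision count in Theorem 2 is tight up to a factor depending only on $M$.

## 6 Conclusion

We have determined which power laws for regret and collisions can hold together when the collision reward is noisy. The $\log T/\Gamma^2$ collisions of the PBJ protocol are necessary for its guarantee. Polynomially fewer collisions require polynomially more regret, and shared randomness changes the exponents for guarantees in expectation only.

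Two questions remain. Proposition 5 constrains arbitrary functions of the gaps, but we have matched it only for power laws. We have also not optimized the dependence on $K$ and $M$, which is worse in our regret bound than in that of PBJ.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 3

Call an action profile $x\in[K]^M$ *$i$-good* if the players occupy distinct arms of $[M+1]$ and the remaining arm of $[M+1]$, the *hole*, is $i+1$ or $i-1$.

*A profile that is not $i$-good is costly on $\theta_{i,\ell}$.* Subtract $\frac12$ from all means. Exactly $M$ arms now have positive mean, and their sum is the optimal reward. The regret of a profile is the sum of the positive means that it does not collect, plus $\varepsilon$ for each player who collides or pulls an arm beyond $M+1$. So a profile with regret below $\varepsilon$ has no such player, and it covers the arms $i,4,\dots,M+1$. It is therefore $i$-good. In particular, every collision round is costly.

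*A sign invariant.* For an $i$-good $x$, let $\pi_x$ be the permutation of $[M+1]$ that sends $p\le M$ to $x_p$ and sends $M+1$ to the hole. Define
$$
\chi_i(x)=\begin{cases}\ \ \operatorname{sgn}\pi_x&\text{if the hole is }i+1,\\-\operatorname{sgn}\pi_x&\text{if the hole is }i-1.\end{cases}
$$
Put $\chi_i(x)=0$ if $x$ is not $i$-good. We need two facts.

(a) If two $i$-good profiles differ in one player's action, they have the same value of $\chi_i$. That player must have moved into the hole. This changes $\pi_x$ by a transposition and switches the hole between $i+1$ and $i-1$.

(b) If $x$ is both $i$-good and $(i+1)$-good, then $\chi_{i+1}(x)=-\chi_i(x)$. This is because the hole must be $i-1=(i+1)+1$.

*Each instance has a dominant sign.* Fix $\omega$ and $s$, and suppose that the lemma fails. Let $X$ be the profile in round $s$ under $\mathbb Q^\omega_{\theta_{i,\ell}}$, and let $X'$ be an independent copy. The coordinates of $X$ are independent. Hence each of the $M+1$ profiles
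$$
(X'_1,\dots,X'_p,X_{p+1},\dots,X_M),\qquad p=0,\dots,M,
$$
has the law of $X$. By a union bound, they are all $i$-good with probability greater than $3/4$. In that case (a) gives $\chi_i(X)=\chi_i(X')\ne0$.

Let $q_\pm$ be the probability that $\chi_i(X)=\pm1$. Then $\max(q_+,q_-)\ge q_+^2+q_-^2>3/4$. Call the value of $\chi_i(X)$ that has probability greater than $3/4$ the *dominant sign* at $(i,\ell)$.

*The dominant sign is constant along each arc.* Consider consecutive values of $\ell$, counting $-1$ and $1$ as consecutive. The two instances differ by at most $h$ in every mean, and all means lie in $[3/8,5/8]$. The Kullback–Leibler divergence of one observation is thus at most $\frac{64}{15}h^2\le5h^2$. By the chain rule and Pinsker's inequality, the two laws of $X$ are at total variation distance at most
$$
\sqrt{5Msh^2/2}\le1/2 .
$$
Opposite dominant signs would make this distance greater than $1/2$. So arc $i$ has a single dominant sign $\chi_i^*$.

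*The contradiction.* At $\theta_{i,n}=\theta_{i+1,-n}$, the equalities $\chi_i(X)=\chi_i^*$ and $\chi_{i+1}(X)=\chi_{i+1}^*$ hold together with positive probability. By (b), $\chi_{i+1}^*=-\chi_i^*$. Going around the three arcs gives $\chi_i^*=-\chi_i^*$, which is impossible. ∎

### A.2 Proof of Lemma 4

Fix $\theta$ and $\omega$, and drop them from the notation. Let $\mathbb Q'$ be the law of the game with silent feedback in the first $N-1$ collision rounds and real feedback afterwards. It agrees with $\mathbb Q$ up to and including the actions of round $\tau$, so $\mathbb Q'(E)=\mathbb Q(E)$.

Let $Z_s$ be the likelihood ratio of $\mathbb Q'$ with respect to $\mathbb P$ on the first $s$ rounds. Condition on the past and on the actions of round $s$. Unless $s$ is one of the first $N-1$ collision rounds, $Z_s=Z_{s-1}$. In such a round, $Z_s/Z_{s-1}$ is a product of at most $M$ independent factors, one for each colliding player. Under $\mathbb P$, the factor of a player on arm $k$ has second moment
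$$
1+\frac{(\mu_k-\mu_{\mathrm{collision}})^2}{\mu_{\mathrm{collision}}(1-\mu_{\mathrm{collision}})}\le1+\frac{64}{15}(2\varepsilon)^2\le e^{20\varepsilon^2}.
$$
It follows that $Z_s^2\exp\big(-20M\varepsilon^2\min(\mathcal C_s,N-1)\big)$ is a $\mathbb P$-supermartingale. Hence $\mathbb E_{\mathbb P}Z_T^2\le e^{20M\varepsilon^2(N-1)}$. The Cauchy–Schwarz inequality gives
$$
\mathbb Q'(E)^2=\big(\mathbb E_{\mathbb P}[Z_T\mathbf 1_E]\big)^2\le e^{20M\varepsilon^2(N-1)}\,\mathbb P(E).
$$
The unconditional version follows by averaging over $\omega$ and applying Jensen's inequality. ∎

### A.3 Proof of Lemma 7

Number the arms in the order of the list. Since $W^r\ge m$, we have $0<x_r\le W^r-\frac12$, so each role picks an arm.

Put $\xi=1/(16m)$. Let $S_k=w_1^*+\dots+w_k^*$, write the total of $w^*$ as $m+e$ with $e\ge0$, and set $x_r^*=\frac12+(r-1)(1+e/m)$. Passing from $w^r$ to $w^*$ moves $x_r$ and every partial sum by at most $\xi$. So if role $r$ picks arm $k$, then
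$$
S_{k-1}-2\xi\le x_r^*\le S_k+2\xi . \tag{5}
$$

Suppose that $e>1/4$. The points $x_r^*$ are then more than $1+4\xi$ apart, while the interval in (5) has length at most $1+4\xi$. No two roles pick the same arm.

Suppose that $e\le1/4$, and let $k_1<\dots<k_m$ be the common arms of weight one. The other arms have total weight $e$ under $w^*$. Therefore
$$
S_{k_r-1}\le r-\tfrac34,\qquad S_{k_r}\ge r,\qquad r-\tfrac12\le x_r^*\le r-\tfrac14 .
$$
Since $2\xi\le1/8$, inequality (5) forces role $r$ to pick $k_r$. ∎

### A.4 Proof of Lemma 8

Work on $\mathcal E$, and note that $\eta_j\le\beta_j/192\le\rho_j/192$. We prove by induction that, at the start of phase $j$:

- (I1) all copies of $A$ agree, and $d_k>0$ for $k\in A$;
- (I2) $w_k^p=1$ whenever $d_k\ge-3\beta_j$;
- (I3) $|w_k^p-w_k^*|\le2/\Lambda$ for all $p$ and $k$, where $w_k^*=\phi(d_k/\beta_{j-1})$.

These hold for $j=0$, with $\beta_{-1}=4$. Assume that they hold for $j$.

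*Claim 1.* By (I1), $m=M-|A|\ge1$. The $m$ top arms outside $A$ have weight one in $w^*$ and in every $w^p$. By (I3), $\|w^p-w^*\|_1\le2K/\Lambda\le1/(16m)$. Lemma 7 shows that the schedule has no collisions.

*Claim 2.* The first part is (I2). There are no collisions in Step 1, so $|\widehat\mu_k^p-\mu_k|\le\eta_j$ on $U^p$. Since $U^p$ contains the top $M$ arms, the $M$-th largest estimate is within $\eta_j$ of $\mu_{\sigma_M}$. This gives the second part.

*Claim 3 for signaled arms.* Under either rule, a signaled arm has $\widehat d_k^1\ge\rho_j-4\eta_j$. Hence $d_k\ge\rho_j-6\eta_j\ge\rho_j/2$.

*Claim 4.* In a window without a signal there are no collisions. In a block of accuracy $\eta\ge\eta_j$, the probes of $u\in U^p$ then average at least $\mu_u-\eta\ge\widehat\mu_u^p-2\eta$. Nobody hears a signal.

Now suppose that player 1 signals. By the previous step, $\Gamma\ge d_{\sigma_1}\ge\rho_j/2\ge96\eta_j$. Also $\mu_{k^*}\ge\mu_{\sigma_1}-2\eta_j$. Thus $d_{k^*}>0$, so every player probes $k^*$, and
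$$
g:=\mu_{k^*}-\mu_{\mathrm{collision}}\ge\Gamma/2>8\eta_j .
$$
While she signals, player 1 collides with player $v$ in every round $(k^*,v)$ with $v\ge2$. In such a block, of accuracy $\eta$, each player's average on these collisions falls below her estimate of $\mu_{k^*}$ by an amount in $[g-2\eta,\,g+2\eta]$.

Player 1 therefore stops no later than the first block with $8\eta<g$, and such a block exists. In the block where she stops, $g+2\eta>6\eta$. Every listener then sees a drop of at least $g-2\eta>2\eta$, and hears the signal.

Every block in which she signals has $\eta\ge g/32\ge\Gamma/64$, and contains $(M-1)L/\eta^2$ collision rounds. These counts form a geometric series with sum $O(ML/\Gamma^2)$. This bound also holds if the horizon interrupts the window.

*Claim 3 for accepted arms, and (I1).* By Claim 4, a signaled arm is accepted by everyone. Under Rule D no other arm is accepted.

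Under Rule S, consider an unsignaled arm $k\notin A$ that some player $p$ accepts. Then $\widehat d_k^p\ge z_j$, so $d_k\ge z_j-2\eta_j\ge\rho_j/2$. Hence $k$ lies in every $U^q$, and any two estimates of $d_k$ differ by at most $4\eta_j$. In particular, $\widehat d_k^1\ge z_j-4\eta_j$. Player 1 did not signal, so in fact $\widehat d_k^1>z_j+4\eta_j$. Every player $q$ therefore has $\widehat d_k^q>z_j$ and accepts $k$. This completes Claim 3 and proves (I1) for phase $j+1$.

*(I2).* If $d_k\ge-3\beta_{j+1}=-\frac34\beta_j$, then $k\in U^p$ and $\widehat d_k^p\ge-\frac34\beta_j-2\eta_j\ge-\beta_j$. The new weight is $1$.

*(I3).* For $k\in U^p$, the new weight differs from $\phi(d_k/\beta_j)$ by at most $2\eta_j/\beta_j=2/\Lambda$, because $\phi$ is $1$-Lipschitz. For $k\notin U^p$ we have $d_k<-3\beta_j$, and both quantities are zero. This completes the induction. ∎
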